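\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
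\newcommand{\M}{\mathfrak{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Stochastic port-Hamiltonian structure without observability]{Port-Hamiltonian Structure of Stochastic Linear Systems without Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which finite-dimensional linear time-invariant It\^o systems with multiplicative noise are port-Hamiltonian. For observable systems, Ackermann, Kruse and Tappe showed that this is equivalent to stochastic passivity with a storage function bounded from below. For an arbitrary system with this passivity property, we describe the affine hull of the set of nonnegative quadratic storage functions by linear equations built from the available storage. This gives necessary and sufficient conditions for a port-Hamiltonian representation, with a semidefinite or with a definite Hamiltonian. No observability, controllability, stabilizability or regularity is assumed. An example shows that even a mean-square stable system with a coercive storage function can fail to be port-Hamiltonian.
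\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A port-Hamiltonian system (PHS) is a control system whose equations display how energy is stored, routed and dissipated. Such systems are passive, and it is a basic question whether a passive model can conversely be written as a PHS. For minimal deterministic linear systems the answer is affirmative and goes back to Willems \cite{Willems}. Models assembled from components are often not minimal, however. A passive system may then have nonzero states to which no quadratic storage function assigns any energy.

We study this question for $\R^d\times\R^n$-valued stochastic linear time-invariant input-state-output systems (SLTIS)
\begin{align}\label{system}
\left\{
\begin{array}{rcl}
dX_t &=& (A_0X_t+B_0u_t)\,dt+\sum_{j=1}^k (A_jX_t+B_ju_t)\,dW_t^j\\
Y_t &=& CX_t+Du_t\\
X_0 &=& x\in\R^d\\
u &\in& \cA.
\end{array}
\right.
\end{align}
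Here $W$ is an $\R^k$-valued Wiener process, and $\cA$ consists of all progressively measurable, locally square-integrable controls. The system is \emph{stochastically passive} with storage function $H$ if the expectation of $H(X_t)-\int_0^t\la u_s,Y_s\ra\,ds$ is always nonincreasing in $t$.

Ackermann, Kruse and Tappe \cite[Theorem~8.3]{AKT} characterized this property for $H(x)=\frac12\la Qx,x\ra$ by a linear matrix inequality $\M_Q\le0$; see \eqref{LMI} below. Thus the nonnegative quadratic storage functions correspond to the convex set
\[
\cQ:=\{Q=Q^\top\in\R^{d\times d} : Q\ge0,\ \M_Q\le0\}.
\]
They also introduced stochastic linear time-invariant port-Hamiltonian systems (SLTI-PHS) and proved the following structure theorem \cite[Corollary~9.8]{AKT}. If \eqref{system} is \emph{observable} and the filtration is generated by $W$, then \eqref{system} is an SLTI-PHS exactly when it is stochastically passive with a storage function bounded from below, and the Hamiltonian can be taken positive definite. Without observability, they showed that a given $Q\in\cQ$ yields a port-Hamiltonian representation exactly when $C,A_0,\dots,A_k$ vanish on $\ker Q$. This leaves open when such a $Q$ exists. The solution constructed in \cite{AKT} is the least element $Q_-$ of $\cQ$, which represents the available storage, and it has the largest kernel of all.

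For deterministic nonminimal systems the problem is treated by Beattie, Mehrmann and Xu \cite{BMX} by means of invariant subspaces; see also \cite{CIV,CGH,Hughes}, and \cite{Scherer} for nonstrict Riccati inequalities. The role of invariant zeros in the degeneracy of control matrix inequalities is studied in \cite{WS}. On the stochastic side, strict input-output conditions are considered in \cite{DJ,HP}. The closest work after \cite{AKT} that we know of is by Ackermann and Reis \cite{AR}. They eliminate singular input directions from $\M_Q\le0$ by deflation, and compute $Q_-$ for observable systems under a regular feasibility assumption.

Our purpose is to settle the question for every system \eqref{system}. Suppose that $\cQ\ne\emptyset$. We show that the state-input pairs at which $Q_-$ dissipates no energy induce an uncontrolled linear SDE on a quotient of the state space. We call it the \emph{lossless dynamics}. Two of its invariant subspaces determine a space $\cD$ of symmetric matrices, given by the linear equations \eqref{def-D}. Let $\cN$ be the space of unobservable states that are annihilated by all matrices in $\cD$. Our main results are the following.
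\begin{itemize}
\item The affine hull of $\cQ$ is $Q_-+\cD$, and the smallest kernel of an element of $\cQ$ is $\cN$; see Theorem~\ref{thm-hull}.
\item The system is an SLTI-PHS if and only if it is stochastically passive with a storage function bounded from below and $A_0,\dots,A_k$ vanish on $\cN$; see Theorem~\ref{thm-phs}.
\item The Hamiltonian can then be taken positive definite if and only if $\cN=\{0\}$. Theorem~\ref{thm-definite} proves this and also expresses the condition in terms of trajectories.
\end{itemize}
The filtration is arbitrary, the noise may depend on the control, and $D+D^\top$ may be singular. For observable systems $\cN=\{0\}$, so \cite[Corollary~9.8]{AKT} is a special case. Even there we obtain more, namely the dimension of $\cQ$; see Corollary~\ref{cor-stab}. The criteria take $Q_-$ as given, but they involve no further matrix inequality.

The condition on $\cN$ is not implied by stability, or by the existence of a storage function that controls the whole state. The system in Example~\ref{ex-main} is mean-square stable and pathwise passive, with a storage function comparable to $\|x\|^2$. It is port-Hamiltonian without noise, and for no nonzero noise intensity. As a by-product of our construction of $Q_-$, we also prove a nonstrict positive real lemma: the expected supply from the zero state is always nonnegative exactly when the reachable and observable part is an SLTI-PHS with a positive definite Hamiltonian; see Corollary~\ref{cor-io}.

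The paper proceeds as follows. Section~\ref{sec-framework} fixes the framework, and Section~\ref{sec-passivity} constructs $Q_-$. In Section~\ref{sec-lossless} we define the lossless dynamics, which we use in Section~\ref{sec-hull} to describe $\cQ$. Section~\ref{sec-phs} contains the characterization of SLTI-PHS and the examples. Appendix~\ref{app} collects what we need about invariant subspaces of linear SDEs.

\section{Stochastic linear systems}\label{sec-framework}

In this section we fix the notation and recall the concepts of \cite{AKT}, where $A_0,B_0,A_j,B_j$ are denoted by $A,B,\mathfrak A(j),\mathfrak B(j)$. We work on a stochastic basis $(\Omega,\mathscr F,(\mathscr F_t)_{t\ge0},\mathbb P)$ with the usual conditions, and $W$ is an $(\mathscr F_t)$-Wiener process. Throughout, $\cA$ is the set of all $\R^n$-valued progressively measurable $u$ with $\E\int_0^T\|u_t\|^2dt<\infty$ for all $T$. The system \eqref{system} has a unique solution $(X^{(x,u)},Y^{(x,u)})$, and $\E\sup_{t\le T}\|X_t^{(x,u)}\|^2<\infty$. We denote the expected supply by
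\[
I(x,u,T):=\E\int_0^T\la u_t,Y_t^{(x,u)}\ra\,dt.
\]

\begin{remark}\label{rem-notation}
We use the following conventions and elementary facts.
\begin{enumerate}
\item Symmetric matrices are identified with bilinear forms, $P(x,y)=\la Px,y\ra$, and $P[x]:=P(x,x)$. The Moore--Penrose inverse is $P^\dagger$. Sums over $j$ without limits run from $1$ to $k$. Spaces of dimension zero are allowed.
\item Let $P\ge0$. Then $P[x]=0$ implies $Px=0$. A linear map $r$ that vanishes on $\ker P$ satisfies $\|rx\|^2\le cP[x]$ for some $c>0$. If $P'$ is symmetric and $\ker P\subseteq\ker P'$, then for small $|\varepsilon|$ the form $P+\varepsilon P'$ is positive semidefinite with kernel $\ker P$.
\end{enumerate}
\end{remark}

\begin{definition}
Let $H:\R^d\to\R$ be measurable. The system \eqref{system} is \emph{stochastically passive} with storage function $H$ if, for all $x\in\R^d$ and $u\in\cA$, the variables $H(X_t^{(x,u)})$ are integrable and $t\mapsto\E H(X_t^{(x,u)})-I(x,u,t)$ is nonincreasing.
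\end{definition}

For $w=(x,v)\in\R^{d+n}$ put $Ew:=x$ and $G_jw:=A_jx+B_jv$, $j=0,\dots,k$. For symmetric $Q$ we define symmetric forms on $\R^{d+n}$ by
\begin{equation}\label{LMI}
\begin{split}
\Lambda(Q)[w]&:=2Q(Ew,G_0w)+\sum_jQ[G_jw],\\
\M_Q[w]&:=\Lambda(Q)[w]-2\la v,Cx+Dv\ra.
\end{split}
\end{equation}
Note that $\M_{Q+\Delta}=\M_Q+\Lambda(\Delta)$. For $X=X^{(x,u)}$, It\^o's formula gives
\begin{equation}\label{Ito}
\E Q[X_T]-Q[x]-2I(x,u,T)=\E\int_0^T\M_Q[(X_t,u_t)]\,dt.
\end{equation}

Let $\cU$ be the largest subspace of $\ker C$ that is invariant under $A_0,\dots,A_k$. By \cite[Lemma~8.10]{AKT} it is the set of all $x$ with $Y^{(x,0)}=0$, and the system is called \emph{observable} if $\cU=\{0\}$. Let $\cR$ be the smallest subspace that is invariant under $A_0,\dots,A_k$ and contains the ranges of $B_0,\dots,B_k$. We call the system \emph{reachable} if $\cR=\R^d$.

\begin{lemma}\label{lem-kernel}
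Let $P\ge0$, and let $N$ be a symmetric form with $\Lambda(P)\le N$. If $PEw=0$ and $N[w]=0$, then $PG_jw=0$ for $j=1,\dots,k$, and $E^\top PG_0w=Nw$. In particular, $\ker Q\subseteq\cU$ for every $Q\in\cQ$.
\end{lemma}

\begin{proof}
We have $0\le(N-\Lambda(P))[w]=-\sum_jP[G_jw]$. Hence $PG_jw=0$ for $j\ge1$, and $Nw=\Lambda(P)w=E^\top PG_0w$. For the last claim take $P=Q$, $N=\Lambda(Q)-\M_Q$ and $w=(x,0)$ with $Qx=0$. We obtain $QA_jx=0$ for $j\ge1$ and $(QA_0x,0)=(0,Cx)$. Thus $\ker Q$ is an invariant subspace of $\ker C$.
\end{proof}

The next definition is \cite[Definition~9.1]{AKT}, written in block form.

\begin{definition}\label{def-phs}
Let $Q\ge0$ and $\widehat Q:=\diag(Q,\Id)$. The system \eqref{system} is an \emph{SLTI-PHS with $Q$} if there are matrices $\overline A_j$ with $A_j=\overline A_jQ$, $j=1,\dots,k$, such that
\[
\Theta:=\begin{pmatrix}
A_0+\frac12\sum_j\overline A_j^\top QA_j & B_0\\
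-C+\sum_jB_j^\top QA_j & -D+\frac12\sum_jB_j^\top QB_j
\end{pmatrix}
\]
factors as $\Theta=\Gamma\widehat Q$ with $\Gamma+\Gamma^\top\le0$. It is an \emph{SLTI-PHS} if this holds for some $Q\ge0$.
\end{definition}

The structure matrices of \cite{AKT} are read off from
\[
\Gamma=\begin{pmatrix}J&F\\-F^\top&-N\end{pmatrix}-\begin{pmatrix}R&P\\P^\top&S\end{pmatrix},
\]
the decomposition into skew-symmetric and symmetric parts. The following test is \cite[Lemma~9.5 and Remark~9.6]{AKT}. We include a short proof.

\begin{lemma}\label{lem-phs}
The system \eqref{system} is an SLTI-PHS with $Q$ if and only if $Q\in\cQ$ and $C,A_0,\dots,A_k$ vanish on $\ker Q$.
\end{lemma}

\begin{proof}
Whenever $A_j=\overline A_jQ$ for $j\ge1$, we have $\widehat Q\Theta+\Theta^\top\widehat Q=\M_Q$. For an SLTI-PHS this gives $\M_Q=\widehat Q(\Gamma+\Gamma^\top)\widehat Q\le0$, and the kernel condition follows from the factorizations of $A_j$ and $\Theta$. For the converse put $\overline A_j:=A_jQ^\dagger$, $\Gamma_0:=\Theta\widehat Q^\dagger$ and $\Gamma:=\Gamma_0-\Gamma_0^\top(\Id-\widehat Q\widehat Q^\dagger)$. Since $\ker\widehat Q\subseteq\ker\Theta$, we have $\Gamma\widehat Q=\Theta$. Moreover, $\Gamma+\Gamma^\top=\widehat Q^\dagger\M_Q\widehat Q^\dagger\le0$.
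\end{proof}

\section{Results about stochastic passivity}\label{sec-passivity}

In this section we construct elements of $\cQ$ from general storage functions. The idea of the available storage is due to Willems \cite{Willems}. For the filtration generated by $W$, the existence of $Q_-$ is \cite[Proposition~8.4]{AKT}. We argue by time discretization, which works for any filtration and allows a terminal weight that we need later.

A \emph{sampled feedback} with step $h>0$ is given by matrices $F_1,\dots,F_m\in\R^{n\times d}$, $m\ge0$. It generates the control $u_t=F_iX_{(i-1)h}$ on $[(i-1)h,ih)$, with $u_t=0$ for $t\ge mh$. Given $P_0\ge0$, its \emph{payoff} is the quadratic form
\[
P[x]:=\E P_0[X_{mh}^{(x,u)}]-2I(x,u,mh).
\]
Let $\cP(P_0)$ be the set of all payoffs, for all steps $h$. If the feedback is started at time $s$ from the state $X_s$, then its conditional payoff given $\mathscr F_s$ is $P[X_s]$. This follows from linearity, since $W_{s+\cdot}-W_s$ is a Wiener process independent of $\mathscr F_s$.

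\begin{proposition}\label{prop-sampling}
Let $P_0\ge0$. Suppose that there are a matrix $\Sigma>0$ and $c\in\R$ with $\operatorname{tr}(P\Sigma)\le c$ for all $P\in\cP(P_0)$. Then there is $Q\in\cQ$ with
\begin{equation}\label{lower}
Q[x]\ge\inf_{t\ge0}\E P_0[X_t^{(x,0)}]\quad\forall x\in\R^d.
\end{equation}
If $P_0=0$, then $Q$ can be chosen in the closure of $\cP(0)$.
\end{proposition}

\begin{proof}
Fix $h>0$. Regarding $v\in\R^n$ as a constant control, set
\[
q_h(P)[(x,v)]:=\E P[X_h^{(x,v)}]-2I(x,v,h).
\]
The map $q_h$ is affine and order preserving. We claim that the recursion
\[
P_{i+1}[x]:=\sup_{v\in\R^n}q_h(P_i)[(x,v)]
\]
defines payoffs with step $h$. Suppose that $P_i$ is such a payoff, as $P_0$ is. Then so is $x\mapsto q_h(P_i)[(x,Fx)]$ for every matrix $F$. Write $\Sigma=\sum_{l=1}^dx_lx_l^\top$ with a basis $x_1,\dots,x_d$. The vectors $Fx_l$ can be prescribed freely, so the trace bound shows that $v\mapsto q_h(P_i)[(x_l,v)]$ is bounded above for each $l$. Write $q_h(P_i)[(x,v)]=\alpha[x]+2\la\beta x,v\ra+\gamma[v]$. It follows that $\gamma\le0$ and that each $\beta x_l$ lies in the range of $\gamma$. Hence, for every $x$, the supremum is attained at $v=-\gamma^\dagger\beta x$. This proves the claim.

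The choice $v=0$ gives $P_i[x]\ge\E P_0[X_{ih}^{(x,0)}]$ by induction. Thus all $P_i$ belong to the set of matrices $Q$ that satisfy \eqref{lower} and $\operatorname{tr}(Q\Sigma)\le c$. This set is compact, convex and independent of $h$. We average the inequalities $q_h(P_i)\le E^\top P_{i+1}E$ over $i<m$. It follows that any accumulation point $P^h$ of the means $\frac1m\sum_{i<m}P_i$ satisfies $q_h(P^h)\le E^\top P^hE$. By \eqref{Ito}, this says that
\[
\frac1h\,\E\int_0^h\M_{P^h}[(X_t^{(x,v)},v)]\,dt\le0\quad\forall(x,v)\in\R^{d+n}.
\]
Let $h\downarrow0$ along a sequence for which $P^h$ has a limit $Q$. Then \eqref{lower} holds, and mean-square continuity of $X^{(x,v)}$ yields $\M_Q\le0$.

If $P_0=0$, then $P_1\ge P_0$, so the sequence $(P_i)$ is nondecreasing and $P^h$ is its limit. Hence $Q$ lies in the closure of $\cP(0)$.
\end{proof}

\begin{theorem}\label{thm-passive}
The following are equivalent:
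\begin{enumerate}
\item[(i)] The system \eqref{system} is stochastically passive with a storage function bounded from below.
\item[(ii)] We have $\cQ\ne\emptyset$.
\end{enumerate}
In this case $\cQ$ has a least element $Q_-$. It satisfies $\ker Q_-=\cU$ and
\begin{equation}\label{available}
Q_-[x]=\sup_{u\in\cA,\ T\ge0}\big(-2I(x,u,T)\big)\quad\forall x\in\R^d.
\end{equation}
If the system is reachable, then (i) and (ii) are also equivalent to:
\begin{enumerate}
\item[(iii)] We have $I(0,u,T)\ge0$ for all $u\in\cA$ and $T\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{Ito}, statement (ii) implies (i) and (iii).

(i) $\Rightarrow$ (ii): Every $P\in\cP(0)$ satisfies $P[x]\le2(H(x)-\inf H)$. Proposition~\ref{prop-sampling} with $\Sigma=\Id$ gives a matrix $Q_-\in\cQ$ in the closure of $\cP(0)$. Together with \eqref{Ito}, this shows that
\[
Q_-[x]\le\sup_{u,T}\big(-2I(x,u,T)\big)\le Q[x]\quad\forall Q\in\cQ.
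\]
Thus $Q_-$ is the least element and \eqref{available} holds. For $x\in\cU$ we have $Y^{(x,u)}=Y^{(0,u)}$, so $Q_-[x]=Q_-[0]=0$. Lemma~\ref{lem-kernel} now gives $\ker Q_-=\cU$.

(iii) $\Rightarrow$ (ii) for reachable systems: Let $L$ be the space of all $\ell\in\R^d$ such that $\la\ell,X_t^{(0,v)}\ra=0$ almost surely for all $t$ and all constant controls $v$. For $\ell\in L$ the drift and diffusion coefficients of this process, which are continuous, vanish. That is, $\la\ell,A_jX_t^{(0,v)}+B_jv\ra=0$ for $j=0,\dots,k$. Taking $t=0$ gives $B_j^\top\ell=0$, and then $A_j^\top\ell\in L$. Hence $L^\perp\supseteq\cR$, so $L=\{0\}$. Consequently, there are finitely many pairs $(v_l,T_l)$ such that the variables $Z_l:=X_{T_l}^{(0,v_l)}$ satisfy $\Sigma:=\sum_l\E[Z_lZ_l^\top]>0$. Apply (iii) to the control that equals $v_l$ before time $T_l$ and then follows a sampled feedback with payoff $P\in\cP(0)$. This gives $\E P[Z_l]\le2I(0,v_l,T_l)$. Summing over $l$ bounds $\operatorname{tr}(P\Sigma)$, and Proposition~\ref{prop-sampling} applies.
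\end{proof}

\section{The lossless dynamics}\label{sec-lossless}

In this section we associate an uncontrolled SDE with $Q_-$. The following assumption is in force here and in Section~\ref{sec-hull}.

\begin{assumption}\label{ass-passive}
The equivalent conditions (i) and (ii) of Theorem~\ref{thm-passive} hold.
\end{assumption}

Set $\Phi:=-\M_{Q_-}\ge0$ and $\cK:=\ker\Phi\subseteq\R^{d+n}$. We define subspaces of $\R^d$ by
\[
\cT^0:=\{0\},\qquad \cT^{i+1}:=\sum_{j=0}^kG_j\big(\cK\cap E^{-1}\cT^i\big),\qquad \cT:=\cT^d,
\]
where $E^{-1}$ denotes the preimage. The sequence is nondecreasing, and hence constant from $i=d$ on. Therefore
\begin{equation}\label{T-invariant}
G_j(\cK\cap E^{-1}\cT)\subseteq\cT,\quad j=0,\dots,k.
\end{equation}
Without noise, $\cT$ is the strongly reachable subspace of Hautus and Silverman \cite{HS} for the output $\Phi^{1/2}w$. The next lemma iterates an argument that is used for singular input directions in \cite[Lemma~3.3]{AR}.

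\begin{lemma}\label{lem-T}
For every $Q\in\cQ$ we have $\cT\subseteq\ker(Q-Q_-)$.
\end{lemma}

\begin{proof}
The matrix $\Delta:=Q-Q_-$ satisfies $\Delta\ge0$ and $\Lambda(\Delta)\le\Phi$. Suppose that $\cT^i\subseteq\ker\Delta$, and let $w\in\cK\cap E^{-1}\cT^i$. Lemma~\ref{lem-kernel} with $N=\Phi$ gives $\Delta G_jw=0$ for $j=0,\dots,k$. Hence $\cT^{i+1}\subseteq\ker\Delta$.
\end{proof}

Let $V:=\R^d/\cT$, with quotient map $\pi:\R^d\to V$. The minimality of $Q_-$ implies that, modulo $\cT$, every state admits an input without dissipation.

\begin{proposition}\label{prop-lossless}
We have $\pi E\cK=V$, and there are unique linear maps $a_0,\dots,a_k:V\to V$ such that
\begin{equation}\label{def-a}
\pi G_jw=a_j\pi Ew\quad\forall w\in\cK\quad\forall j=0,\dots,k.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{T-invariant}, equation \eqref{def-a} defines linear maps from $V':=\pi E\cK$ to $V$. It remains to show that $V'=V$. Extend the $a_j$ linearly to $V$ in any way, and let $\ell$ be a linear functional on $V$ that vanishes on $V'$. The maps $r_j:=\pi G_j-a_j\pi E$ and $\ell\pi E$ vanish on $\cK$. Hence, for any fixed norm on $V$, there is $c>0$ with
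\begin{equation}\label{error}
|\ell(\pi Ew)|^2+\sum_{j=0}^k\|r_jw\|^2\le c\,\Phi[w]\quad\forall w\in\R^{d+n}.
\end{equation}
Fix $x\in\R^d$, and let $\xi$ be the solution with $\xi_0=\pi x$ of
\begin{equation}\label{lossless}
d\xi_t=a_0\xi_t\,dt+\sum_ja_j\xi_t\,dW_t^j.
\end{equation}
Let $\eta>0$. By \eqref{available} there are $u$ and $T$ with $Q_-[x]+2I(x,u,T)\le\eta$. Continuing $u$ by zero, we may assume that $T\ge1$. With $X:=X^{(x,u)}$ and $w_t:=(X_t,u_t)$, identity \eqref{Ito} gives $\E\int_0^1\Phi[w_t]\,dt\le\eta$. Moreover,
\[
d(\pi X_t)=(a_0\pi X_t+r_0w_t)\,dt+\sum_j(a_j\pi X_t+r_jw_t)\,dW_t^j.
\]
By \eqref{error}, It\^o's isometry and Gronwall's lemma, there is $c'$ independent of $\eta$ such that
\[
\sup_{t\le1}\E\|\pi X_t-\xi_t\|^2\le c'\eta,\qquad \E\int_0^1|\ell(\pi X_t)|^2dt\le c\eta.
\]
Since $\xi$ does not depend on $\eta$, we conclude that $\E\int_0^1|\ell(\xi_t)|^2dt=0$. By continuity, $\ell(\pi x)=0$. As $x$ was arbitrary, $\ell=0$, and thus $V'=V$.
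\end{proof}

We call \eqref{lossless} the \emph{lossless dynamics}. Let $V_0\subseteq V_+\subseteq V$ be its invariant subspaces from Definition~\ref{def-V}. Thus $V_+$ is the smallest invariant subspace with a mean-square stable quotient. The subspace $V_0$ is the common kernel of the maps from $V_+$ onto its irreducible quotients with mean-square growth rate zero. We set
\[
\cT_0:=\pi^{-1}V_0,\qquad\cT_+:=\pi^{-1}V_+,\qquad\cK_+:=\cK\cap E^{-1}\cT_+,
\]
and
\begin{align}
\cD&:=\{\Delta=\Delta^\top\in\R^{d\times d}:\cT_0\subseteq\ker\Delta,\ \cK_+\subseteq\ker\Lambda(\Delta)\},\label{def-D}\\
\cN&:=\{x\in\cU:\Delta x=0\text{ for all }\Delta\in\cD\}.\label{def-N}
\end{align}

\begin{remark}
Suppose that the lower right $n\times n$ block of $\M_{Q_-}$ is invertible. Then $\cK\cap\ker E=\{0\}$, so $\cT=\{0\}$. By Proposition~\ref{prop-lossless}, the space $\cK$ is the graph of a feedback $F$, and $a_j=A_j+B_jF$. In this regular case the lossless dynamics is the closed loop associated with $Q_-$.
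\end{remark}

\section{The set of quadratic storage functions}\label{sec-hull}

In this section we determine the affine hull of $\cQ$. We write $\cL$ for the Lyapunov operator \eqref{Lyapunov} of the lossless dynamics, and also for those of its invariant subspaces and quotients. We begin with the constraints that every element of $\cQ$ obeys.

\begin{lemma}\label{lem-necessary}
For every $Q\in\cQ$ we have $\cK_+\subseteq\ker\M_Q$ and $Q-Q_-\in\cD$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-T}, the matrix $\Delta:=Q-Q_-$ satisfies $\Delta[x]=P[\pi x]$ for a form $P\ge0$ on $V$. For $w\in\cK$, equation \eqref{def-a} gives
\[
(\cL P)[\pi Ew]=\Lambda(\Delta)[w]=\M_Q[w]\le0.
\]
Since $\pi E\cK=V$, we have $\cL P\le0$. Lemmas~\ref{lem-persistent} and~\ref{lem-conservative} show that $V_+\subseteq\ker\cL P$ and $V_0\subseteq\ker P$. Hence $\cT_0\subseteq\ker\Delta$, and $\M_Q[w]=0$ for $w\in\cK_+$. For such $w$, semidefiniteness yields $\M_Qw=0$, and thus $\Lambda(\Delta)w=\M_Qw+\Phi w=0$.
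\end{proof}

Next we use the stable quotient $V/V_+$ to create dissipation everywhere outside $\cK_+$.

\begin{lemma}\label{lem-Q1}
There is $Q_1\in\cQ$ with $\ker(Q_1-Q_-)=\cT_+$ and $\ker\M_{Q_1}=\cK_+$.
\end{lemma}

\begin{proof}
As $V/V_+$ is stable, it carries an inner product $P$ with $\cL P\le-2\mu P$ for some $\mu>0$. Let $p:\R^d\to V/V_+$ be the quotient map, and set $\Delta_1[x]:=P[px]$. The maps $r_j:=pG_j-a_jpE$ vanish on $\cK$. With $y:=pEw$, Young's inequality and Remark~\ref{rem-notation} give a constant $c>0$ such that, for all $w\in\R^{d+n}$,
\begin{align*}
\Lambda(\Delta_1)[w]&=(\cL P)[y]+2P(y,r_0w)+\sum_j\big(2P(a_jy,r_jw)+P[r_jw]\big)\\
&\le-\mu P[y]+c\,\Phi[w].
\end{align*}
For $Q_1:=Q_-+\frac1{2c}\Delta_1$ we obtain $-\M_{Q_1}[w]\ge\frac12\Phi[w]+\frac\mu{2c}P[pEw]$. Hence $Q_1\in\cQ$ and $\ker\M_{Q_1}\subseteq\cK_+$. The reverse inclusion is part of Lemma~\ref{lem-necessary}.
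\end{proof}

An element of $\cD$ may be indefinite and need not vanish on $\cT_+$. In that case we cannot simply add a small multiple of it to $Q_1$. The following lemma resolves this by a squaring operation. The identity \eqref{square} behind it is a controlled version of Lindblad's dissipation identity \cite{Lindblad}, which is used in a similar way for fixed points of quantum dynamical semigroups in \cite{Frigerio}.

We call \eqref{system} \emph{stabilizable} if there is a matrix $F$ such that the maps $A_j+B_jF$, $j=0,\dots,k$, make $\R^d$ stable in the sense of Appendix~\ref{app}.

\begin{lemma}\label{lem-square}
Let $\Delta\in\cD$. Then the following hold:
\begin{enumerate}
\item There is $\Delta'\in\cD$ with $\Delta'\ge0$ and $\cT_+\cap\ker\Delta'\subseteq\ker\Delta$.
\item If the system is stabilizable, then $\cT_+\subseteq\ker\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\widetilde V:=V/V_0$ and $S:=V_+/V_0$, and let $\rho:\R^d\to\widetilde V$ be the quotient map. Since $\ker\rho=\cT_0$, we may regard $\Delta$ as a form on $\widetilde V$. By Lemma~\ref{lem-conservative}, there is an inner product on $S$ with
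\begin{equation}\label{conserved}
2\la y,a_0y\ra+\sum_j\|a_jy\|^2=0\quad\forall y\in S.
\end{equation}
By Proposition~\ref{prop-lossless}, each $y\in S$ equals $\rho Ew_*$ for some $w_*\in\cK_+$, and then $\rho G_jw_*=a_jy$. Hence $\Lambda(\Delta)w_*=0$ yields, for all $w\in\R^{d+n}$ and $y\in S$,
\begin{equation}\label{harmonic}
\Delta(\rho G_0w,y)+\Delta(\rho Ew,a_0y)+\sum_j\Delta(\rho G_jw,a_jy)=0.
\end{equation}

(1) Define $\varphi:\widetilde V\to S$ by $\la\varphi z,y\ra=\Delta(z,y)$ for all $y\in S$, and set $\Delta'[x]:=\|\varphi\rho x\|^2$. Clearly $\Delta'\ge0$ and $\cT_0\subseteq\ker\Delta'$. Given $w\in\R^{d+n}$, put $y:=\varphi\rho Ew$ and $g_j:=\varphi\rho G_jw$. By \eqref{harmonic} and \eqref{conserved},
\[
2\la g_0,y\ra=-2\la y,a_0y\ra-2\sum_j\la g_j,a_jy\ra=\sum_j\big(\|a_jy\|^2-2\la g_j,a_jy\ra\big).
\]
Consequently,
\begin{equation}\label{square}
\Lambda(\Delta')[w]=2\la g_0,y\ra+\sum_j\|g_j\|^2=\sum_j\|g_j-a_jy\|^2\ge0.
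\end{equation}
Let $P$ be the form $P[z]:=\|\varphi z\|^2$ on $S$. For $w\in\cK_+$ we have $\Lambda(\Delta')[w]=(\cL P)[\rho Ew]$, so $\cL P\ge0$ on $S$. By \eqref{conserved} the semigroup $e^{t\cL}$ of $S$ is bounded, and by Lemma~\ref{lem-persistent}(1) we have $S_+=S$. Lemma~\ref{lem-persistent}(2) therefore gives $\cL P=0$. Thus $\Lambda(\Delta')[w]=0$ for $w\in\cK_+$. In view of \eqref{square}, this means that $\cK_+\subseteq\ker\Lambda(\Delta')$. Hence $\Delta'\in\cD$.

Since $P\ge0$ and $\cL P=0$, the subspace $S_1:=\ker P=S\cap\ker\varphi$ is invariant; see Appendix~\ref{app}. It is conservative by \eqref{conserved}. For $z\in S$ and $y\in S_1$ we have $\Delta(z,y)=\Delta(y,z)=\la\varphi y,z\ra=0$. So $\Delta$ induces a bilinear form on $(\widetilde V/S)\times S_1$, and $\widetilde V/S\cong V/V_+$ is stable. By \eqref{harmonic} with $w\in\cK$, this form satisfies the hypothesis of Lemma~\ref{lem-bilinear}, so it vanishes. Therefore $\ker\Delta$ contains $\rho^{-1}S_1=\cT_+\cap\ker\Delta'$.

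(2) Let $F$ be a stabilizing feedback. By \eqref{harmonic} with $w=(x,Fx)$, Lemma~\ref{lem-bilinear} applies to the form $(x,y)\mapsto\Delta(\rho x,y)$ on $\R^d\times S$. Hence this form vanishes, which is the claim.
\end{proof}

\begin{theorem}\label{thm-hull}
Suppose that Assumption~\ref{ass-passive} holds. Then the affine hull of $\cQ$ is $Q_-+\cD$. Every $Q\in\cQ$ satisfies
\[
\cN\subseteq\ker Q\quad\text{and}\quad\cK_+\subseteq\ker\M_Q,
\]
and both inclusions are equalities for all $Q$ in the (nonempty) relative interior of $\cQ$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem-necessary} gives $\cQ\subseteq Q_-+\cD$. Conversely, let $\Delta\in\cD$. Take $Q_1$ from Lemma~\ref{lem-Q1} and $\Delta'$ from Lemma~\ref{lem-square}, and set $Q_2:=Q_1+\delta\Delta'$. By Remark~\ref{rem-notation}, for small $\delta>0$ the form $-\M_{Q_2}=-\M_{Q_1}-\delta\Lambda(\Delta')$ is positive semidefinite with kernel $\cK_+\subseteq\ker\Lambda(\Delta)$. Moreover, $Q_2-Q_-$ is positive semidefinite with kernel $\cT_+\cap\ker\Delta'\subseteq\ker\Delta$. By Remark~\ref{rem-notation} again, for all small $|\varepsilon|$ we have
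\[
\M_{Q_2+\varepsilon\Delta}\le0\quad\text{and}\quad Q_2+\varepsilon\Delta\ge Q_-\ge0.
\]
So $\cQ$ contains a segment in the direction $\Delta$. Since $Q_-\in\cQ$, the affine hull is $Q_-+\cD$.

The matrices in $\cQ$ have the same common kernel as those in its affine hull. As $\ker Q_-=\cU$, this kernel is $\cN$. By Lemmas~\ref{lem-necessary} and~\ref{lem-Q1}, the common kernel of the forms $\M_Q$, $Q\in\cQ$, is $\cK_+$. Finally, let $Q$ be a relative interior point of the convex set $\cQ$, and let $Q'\in\cQ$. Then $Q=\lambda Q'+(1-\lambda)Q''$ for some $Q''\in\cQ$ and $\lambda\in(0,1)$. Hence $\ker Q\subseteq\ker Q'$ and $\ker\M_Q\subseteq\ker\M_{Q'}$, which proves the last claim.
\end{proof}

In particular, the strict inequality $\M_Q<0$ has a solution $Q\ge0$ exactly when $\cK_+=\{0\}$. For stabilizable systems the description simplifies.

\begin{corollary}\label{cor-stab}
Suppose that Assumption~\ref{ass-passive} holds and that \eqref{system} is stabilizable. Then, with $m:=d-\dim\cT_+$,
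\[
\cD=\{\Delta=\Delta^\top:\cT_+\subseteq\ker\Delta\},\qquad\cN=\cU\cap\cT_+,\qquad\dim\cQ=\frac{m(m+1)}2.
\]
Under Assumption~\ref{ass-passive}, stabilizability holds whenever $\E\|X_t^{(x,0)}\|^2\to0$ for all $x\in\cU$, and hence for all observable systems.
\end{corollary}

\begin{proof}
For $w\in\cK_+$ the vectors $Ew,G_0w,\dots,G_kw$ lie in $\cT_+$, by \eqref{def-a}. So every symmetric $\Delta$ with $\cT_+\subseteq\ker\Delta$ belongs to $\cD$. The converse is Lemma~\ref{lem-square}(2). The other two formulas follow from \eqref{def-N} and Theorem~\ref{thm-hull}.

For the last claim we use negative output feedback, as is done for observable systems in \cite[Lemma~8.13]{AKT} and \cite[Proposition~3.1]{AR}. Choose $\varepsilon>0$ such that $\Id+\varepsilon D$ is invertible, and let $F:=-\varepsilon(\Id+\varepsilon D)^{-1}C$. Then $Fx=-\varepsilon(Cx+DFx)$. Denoting the Lyapunov operator of the closed loop by $\cL_F$, we obtain
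\[
(\cL_FQ_-)[x]+\tfrac2\varepsilon\|Fx\|^2=\M_{Q_-}[(x,Fx)]\le0.
\]
By Lemma~\ref{lem-persistent}(2), the subspace $(\R^d)_+$ of the closed loop lies in $\ker F=\ker C$. On this subspace $A_j+B_jF$ agrees with $A_j$. Hence it is contained in $\cU$, and it is stable by hypothesis. By Lemma~\ref{lem-persistent}(1) it is zero, so the closed loop is stable.
\end{proof}

\section{Characterization of linear stochastic port-Hamiltonian systems}\label{sec-phs}

In this section the system \eqref{system} is arbitrary. The subspaces $\cT_+$ and $\cN$ are defined as soon as it is stochastically passive with a storage function bounded from below.

\begin{theorem}\label{thm-phs}
The following are equivalent:
\begin{enumerate}
\item[(i)] The system \eqref{system} is an SLTI-PHS.
\item[(ii)] The system \eqref{system} is stochastically passive with a storage function bounded from below, and $\cN\subseteq\ker A_j$ for $j=0,\dots,k$.
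\end{enumerate}
In this case it is an SLTI-PHS with every $Q$ in the relative interior of $\cQ$.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii): By Lemma~\ref{lem-phs} there is $Q\in\cQ$ such that $A_0,\dots,A_k$ vanish on $\ker Q$. Theorem~\ref{thm-passive} gives stochastic passivity, and Theorem~\ref{thm-hull} gives $\cN\subseteq\ker Q$.

(ii) $\Rightarrow$ (i): Let $Q$ be a relative interior point of $\cQ$. By Theorem~\ref{thm-hull} we have $\ker Q=\cN\subseteq\cU\subseteq\ker C$. Hence Lemma~\ref{lem-phs} applies.
\end{proof}

We call $H$ \emph{coercive} if there are $c>0$ and $c'\in\R$ with $H(x)\ge c\|x\|^2-c'$ for all $x$. Statement (iii) below identifies the only obstruction to passing from a coercive storage function to a positive definite quadratic one.

\begin{theorem}\label{thm-definite}
The following are equivalent:
\begin{enumerate}
\item[(i)] The system \eqref{system} is an SLTI-PHS with some positive definite $Q$.
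\item[(ii)] The system \eqref{system} is stochastically passive with a storage function bounded from below, and $\cN=\{0\}$.
\item[(iii)] The system \eqref{system} is stochastically passive with a coercive storage function, and no nonzero $x\in\cU\cap\cT_+$ satisfies $\lim_{t\to\infty}\E\|X_t^{(x,0)}\|^2=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-phs}, statement (i) says that $\cQ$ contains a positive definite matrix. Thus (i) $\Leftrightarrow$ (ii) follows from Theorems~\ref{thm-passive} and~\ref{thm-hull}.

(i) $\Rightarrow$ (iii): The function $x\mapsto\frac12Q[x]$ is a coercive storage function. Since $\cU=\ker Q_-$ is invariant, each $x\in\cU$ satisfies $\Phi[(x,0)]=0$. Hence $(x,0)\in\cK$, and $\pi A_jx=a_j\pi x$ by \eqref{def-a}. It follows that $\cU\cap\cT_+$ is invariant under $A_0,\dots,A_k$, and that
\[
(\cU\cap\cT_+)\times\{0\}\subseteq\cK_+\subseteq\ker\M_Q.
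\]
For $x\in\cU\cap\cT_+$, identity \eqref{Ito} now gives $\E Q[X_t^{(x,0)}]=Q[x]$ for all $t$. This excludes decay unless $x=0$.

(iii) $\Rightarrow$ (ii): Let $H$ be a coercive storage function with constants $c,c'$. Every $P\in\cP(2c\,\Id)$ satisfies $P[x]\le2(H(x)+c')$. By Proposition~\ref{prop-sampling}, there is $Q\in\cQ$ with
\[
Q[x]\ge2c\inf_{t\ge0}\E\|X_t^{(x,0)}\|^2\quad\forall x\in\R^d.
\]
Furthermore, $c\,\E\|X_t^{(y,0)}\|^2\le H(y)+c'$ for all $y$ and $t$. Applying this to a basis and using linearity, we find $\kappa$ with $\E\|X_t^{(y,0)}\|^2\le\kappa\|y\|^2$ for all $y$ and $t$. By the Markov property,
\[
\E\|X_{t+s}^{(x,0)}\|^2\le\kappa\,\E\|X_t^{(x,0)}\|^2\quad\forall s,t\ge0.
\]
Now let $x\in\cN$. Then $Qx=0$, so the last two displays show that $\E\|X_t^{(x,0)}\|^2\to0$. Moreover, $x\in\ker Q_1=\cU\cap\cT_+$, with $Q_1$ from Lemma~\ref{lem-Q1}. Hence $x=0$.
\end{proof}

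\begin{remark}
If the system is observable, then $\cN\subseteq\cU=\{0\}$. Theorems~\ref{thm-phs} and~\ref{thm-definite} then reduce to \cite[Corollary~9.8]{AKT}, without its assumption on the filtration.
\end{remark}

If only the response from the zero state matters, no storage function has to be assumed.

\begin{corollary}\label{cor-io}
We have $I(0,u,T)\ge0$ for all $u\in\cA$ and $T\ge0$ if and only if the system induced by \eqref{system} on $\cR/(\cR\cap\cU)$ is an SLTI-PHS with some positive definite $Q$.
\end{corollary}

\begin{proof}
The induced system is reachable and observable. Since $X^{(0,u)}$ takes values in $\cR$, it has the same outputs from the zero state as \eqref{system}. Apply Theorems~\ref{thm-passive} and~\ref{thm-definite} to it.
\end{proof}

We close with two examples. The first shows that the second condition in Theorem~\ref{thm-definite}(iii) cannot be dropped.

\begin{example}\label{ex-main}
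Let $\gamma\in\R$ and $e_1:=(1,0)^\top$, and let $K$ be the rotation of $\R^2$ by a right angle. For the state $X=(q,z)\in\R\times\R^2$ and scalar $u$ and $W$, consider
\begin{align*}
dq_t&=(u_t-q_t)\,dt,\\
dz_t&=\big(q_te_1-(1+\tfrac12\gamma^2)z_t\big)\,dt+\gamma Kz_t\,dW_t,\\
Y_t&=u_t-q_t.
\end{align*}
Since $K$ is skew-symmetric and orthogonal, It\^o's formula gives
\begin{equation}\label{radius}
d\|z_t\|^2=2\big(q_t\la e_1,z_t\ra-\|z_t\|^2\big)\,dt.
\end{equation}
Thus the paths of $\|z\|$ are locally Lipschitz, with derivative at most $|q|-\|z\|$ where $z\ne0$. Also $\dot q=Y$. For $g:=\max\{\|z\|-|q|,0\}$ we obtain, at almost every time,
\[
\frac d{dt}g^2\le2g(|Y|-g)\le\tfrac12Y^2,\qquad\frac d{dt}\tfrac12q^2=uY-Y^2.
\]
Hence the paths of $H(X_t)-\int_0^tu_sY_s\,ds$ are nonincreasing for
\[
H(q,z):=\tfrac12q^2+\big(\max\{\|z\|-|q|,0\}\big)^2.
\]
This function satisfies $\frac16\|x\|^2\le H(x)\le\|x\|^2$. In particular, the system is stochastically passive with a coercive storage function, for every $\gamma$.

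Here $\cU=\{q=0\}$. For $u=0$ this subspace is stable by \eqref{radius}, and its quotient is stable as well. By Lemma~\ref{lem-persistent}(1) the uncontrolled system is stable, so Corollary~\ref{cor-stab} applies. Since $\ker Q_-=\cU$, we have $Q_-[x]=\theta q^2$, and $\M_{Q_-}[w]=2(\theta q-v)(v-q)\le0$ forces $\theta=1$. Therefore $\cK=\{v=q\}$ and $\cT=\{0\}$, and the lossless dynamics is given by
\[
a_0(q,z)=\big(0,\,qe_1-(1+\tfrac12\gamma^2)z\big),\qquad a_1(q,z)=(0,\gamma Kz).
\]
\begin{enumerate}
\item Let $\gamma=0$. Then $z-qe_1$ decays exponentially along the lossless dynamics, so $\cT_+\subseteq\{z=qe_1\}$ and $\cN=\{0\}$. The system is an SLTI-PHS with a positive definite $Q$.
\item Let $\gamma\ne0$. As $q$ is constant along the lossless dynamics, $V/\cU$ is not stable. So $V_+$ contains a vector $(1,z)$. Its images under $a_0$ and $a_1$ lie in $\cU$ and are not both zero. Since $K$ has no real eigenvector, it follows that $\cU\subseteq V_+$, and hence $\cT_+=\R^3$. Consequently, $\cQ=\{Q_-\}$ and $\cN=\cU\not\subseteq\ker A_0$. By Theorem~\ref{thm-phs} the system is not an SLTI-PHS, even with a semidefinite $Q$. It is nevertheless reachable, because $B_0$, $A_0B_0$ and $A_1A_0B_0$ span $\R^3$.
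\end{enumerate}
\end{example}

The second example shows that stabilizability is needed in Corollary~\ref{cor-stab}.

\begin{example}
Consider the system with state $(q,z)\in\R^2$ given by
\[
dq_t=(u_t-q_t)\,dt,\qquad dz_t=q_t\,dW_t,\qquad Y_t=q_t.
\]
Here $\cU=\{q=0\}$, $Q_-=\diag(1,0)$ and $\Phi[w]=2q^2$. This gives $\cT=\R\times\{0\}$ and $a_0=a_1=0$. Hence $\cT_0=\cT$, $\cT_+=\R^2$ and $\cK_+=\cK$. We find $\cD=\{\diag(0,\theta):\theta\in\R\}$, so $\cN=\{0\}$ although $\cU\cap\cT_+\ne\{0\}$. A direct computation confirms that $\cQ=\{\diag(1,\theta):0\le\theta\le2\}$.
\end{example}

\appendix

\section{Invariant subspaces of linear SDEs}\label{app}

This appendix contains the facts about uncontrolled equations that were used above. Let $V$ be a finite-dimensional real vector space with linear maps $a_0,\dots,a_k$, and let $\xi^x$ be the solution of \eqref{lossless} with $\xi_0^x=x$. The \emph{Lyapunov operator} acts on symmetric forms by
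\begin{equation}\label{Lyapunov}
(\cL P)[x]:=2P(x,a_0x)+\sum_jP[a_jx],
\end{equation}
and It\^o's formula gives $\E P[\xi_t^x]=(e^{t\cL}P)[x]$. For $V\ne\{0\}$, the \emph{mean-square growth rate} $s(V)$ is the largest real part of an eigenvalue of $\cL$.

A subspace is \emph{invariant} if it is invariant under all $a_j$. Invariant subspaces and their quotients carry induced maps, again denoted by $a_j$. We call $V$
\begin{itemize}
\item \emph{stable} if $\E\|\xi_t^x\|^2\to0$ for all $x\in V$,
\item \emph{conservative} if $\cL P=0$ for some $P>0$,
\item \emph{irreducible} if $V\ne\{0\}$ and its only invariant subspaces are $\{0\}$ and $V$.
\end{itemize}
The zero space counts as stable and conservative. We use two standard results for $V\ne\{0\}$. First, stability is equivalent to $s(V)<0$, and also to the existence of $P>0$ with $\cL P<0$; see \cite[Theorem~3.6.1]{Damm}. Second, since $e^{t\cL}$ preserves the cone of positive semidefinite forms, there is a nonzero $P\ge0$ with $\cL P=s(V)P$; see \cite{SV}. Moreover, if $P\ge0$ and $\cL P\le0$, then $\ker P$ is invariant. This is Lemma~\ref{lem-kernel} with $n=0$ and $N=0$.

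If $V/M_1$ and $V/M_2$ are stable, then so is $V/(M_1\cap M_2)$, because it embeds into their direct sum. This justifies the first part of the next definition.

\begin{definition}\label{def-V}
We denote by $V_+$ the smallest invariant subspace such that $V/V_+$ is stable. We denote by $V_0$ the intersection of all invariant subspaces $M\subseteq V_+$ such that $V_+/M$ is irreducible and $s(V_+/M)=0$. If there is no such $M$, then $V_0:=V_+$.
\end{definition}

\begin{lemma}\label{lem-persistent}
The following hold:
\begin{enumerate}
\item If $M$ is invariant and both $M$ and $V/M$ are stable, then $V$ is stable. Consequently, $V_+$ has no nonzero stable quotient, and $S_+=S$ for every quotient $S$ of $V_+$.
\item If $\cL P$ is positive or negative semidefinite and $t\mapsto e^{t\cL}P$ is bounded on $[0,\infty)$, then $V_+\subseteq\ker\cL P$. This applies in particular if $P\ge0$ and $\cL P\le0$.
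\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose a symmetric form $P_1$ on $V$ whose restriction to $M$ satisfies $P_1>0$ and $\cL P_1<0$. Pulling back such a form from $V/M$, we obtain $P_2$ on $V$ such that $P_2$ and $-\cL P_2$ are positive semidefinite with kernel $M$. By compactness of the unit sphere, $P_1+cP_2>0$ and $\cL(P_1+cP_2)<0$ for large $c$. So $V$ is stable. In particular, if a quotient $V_+/M$ is stable, then $V/M$ is stable, and hence $M=V_+$.

(2) Let $N:=\pm\cL P\ge0$. The integrals $\int_0^te^{s\cL}N\,ds=\pm(e^{t\cL}P-P)$ are nondecreasing and bounded, so they converge to a form $P'\ge0$. We have $e^{t\cL}P'=\int_t^\infty e^{s\cL}N\,ds\to0$ and $\cL P'=-N$. Thus $\ker P'$ is invariant, and it is contained in $\ker N$ by \eqref{Lyapunov}. The form $P'$ is positive definite on $V/\ker P'$, so this quotient is stable. Hence $V_+\subseteq\ker P'\subseteq\ker N$. Finally, $P\ge0$ and $\cL P\le0$ imply $0\le e^{t\cL}P\le P$.
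\end{proof}

The decomposition in the next proof parallels that of the recurrent part of a quantum dynamical semigroup; see \cite{BN,Frigerio}.

\begin{lemma}\label{lem-conservative}
The quotient $V_+/V_0$ is conservative. Every form $P\ge0$ on $V$ with $\cL P\le0$ satisfies $V_0\subseteq\ker P$.
\end{lemma}

\begin{proof}
Let $V_+/M$ be irreducible with growth rate zero. It carries a nonzero form $P_M\ge0$ with $\cL P_M=0$. The kernel of $P_M$ is invariant, so $P_M>0$. Now $V_0$ is the intersection of finitely many such $M$. The sum of the corresponding pullbacks is a positive definite form on $V_+/V_0$ that is annihilated by $\cL$.

For the second claim, let $S:=V_+/(V_+\cap\ker P)$, with the inner product induced by $P$. By Lemma~\ref{lem-persistent} we have $S_+=S$ and, on $S$,
\begin{equation}\label{adjoint}
a_0+a_0^*+\sum_ja_j^*a_j=0.
\end{equation}
Let $M\subseteq S$ be invariant, and let $e$ be the orthogonal projection onto $M^\perp$. Then $ea_j=ea_je$ for $j=0,\dots,k$. For $P'[y]:=\|ey\|^2$, equation \eqref{adjoint} gives
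\[
(\cL P')[y]=2\la ey,a_0ey\ra+\sum_j\|ea_jey\|^2=-\sum_j\|(\Id-e)a_jey\|^2\le0.
\]
By Lemma~\ref{lem-persistent}(2) this form vanishes. Hence $e$ commutes with $a_1,\dots,a_k$ and with their adjoints, and by \eqref{adjoint} also with $a_0+a_0^*$. Therefore
\[
(\Id-e)a_0e=-(\Id-e)a_0^*e=-\big(ea_0(\Id-e)\big)^*=0,
\]
and $M^\perp$ is invariant. It follows that $S$ is a direct sum of irreducible invariant subspaces. Each summand is conservative, so its semigroup is bounded and has a nonzero fixed point. Its growth rate is thus zero. The kernels of the maps from $V_+$ onto these summands all contain $V_0$, and their intersection is $V_+\cap\ker P$.
\end{proof}

\begin{lemma}\label{lem-bilinear}
Let $V$ be stable, and let $S$ be conservative with respect to maps $b_0,\dots,b_k$. If a bilinear form $\beta$ on $V\times S$ satisfies
\[
\beta(a_0x,y)+\beta(x,b_0y)+\sum_j\beta(a_jx,b_jy)=0\quad\forall x\in V\quad\forall y\in S,
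\]
then $\beta=0$.
\end{lemma}

\begin{proof}
Let $\xi^x$ and $\zeta^y$ be the solutions on $V$ and $S$, driven by the same Wiener process. It\^o's formula gives $\beta(x,y)=\E\beta(\xi_t^x,\zeta_t^y)$ for all $t$. Since $\E\|\xi_t^x\|^2\to0$ and $\E\|\zeta_t^y\|^2$ is bounded, the right-hand side tends to zero by the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
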